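# A nonlinear Jacobs–de Leeuw–Glicksberg theorem for reversible semigroups of nonexpansive mappings in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Starting from the work of Kim (Fixed Point Theory Appl. 2012:185, 2012), de Leeuw and Glicksberg (Acta Math. 105:63-97, 1961) and Ruess and Summers (Isr. J. Math. 64:139-157, 1988), we prove a splitting theorem for nonlinear semigroups. Let a left and right reversible semigroup act by nonexpansive mappings, with a bounded orbit, on a closed convex subset of a uniformly convex Banach space. Then every orbit is the sum of a unique almost periodic orbit of the same action and a remainder that tends weakly to zero along a natural filter of large sets. The almost periodic part is given by a nonexpansive retraction commuting with the action. We assume no amenability, smoothness of the norm, compactness or weak continuity. If the semigroup is amenable, the remainder tends weakly to zero in density for every invariant mean. For a single mapping with a fixed point, it also does so along almost all primes, and we obtain weak convergence of weighted ergodic averages and of averages along the primes. Among left reversible semigroups, right reversibility is necessary for the unique splitting, even in Hilbert spaces.

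**MSC:** 47H20; 47H25; 47H09; 43A07; 43A60

**Keywords:** nonexpansive mapping; reversible semigroup; mean; almost periodic point; minimal idempotent; nonlinear ergodic theorem

## 1 Introduction

Consider a real Banach space $E$ with dual $E^*$ and a nonempty closed convex set $C\subset E$. A mapping $T:C\to C$ is *nonexpansive* when
$$\|Tx-Ty\|\le\|x-y\|,\quad\forall x,y\in C,$$
and $F(T)$ stands for its fixed point set. A *representation* of a semigroup $S$ is a family $\Im=\{T_s:s\in S\}$ of nonexpansive self-mappings of $C$ with $T_{st}=T_sT_t$. Its common fixed point set is $F(\Im)$.

The semigroup is *left reversible* if $sS\cap tS\neq\emptyset$ for all $s,t\in S$, *right reversible* if $Ss\cap St\ne\emptyset$ for all $s,t\in S$, and *reversible* if both conditions hold. All groups, commutative semigroups and amenable semigroups are reversible.

We call $a\in C$ an *almost periodic point* if it belongs to a norm compact set $Z\subset C$ such that
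$$T_sZ=Z,\quad\forall s\in S.\tag{1.1}$$
The set of these points is denoted by $A(\Im)$. It contains $F(\Im)$.

Between 1956 and 1961, Jacobs [1] and de Leeuw and Glicksberg [2] extended a theorem of Koopman and von Neumann [3] as follows. Suppose that $E$ is reflexive, that the $T_s$ are linear contractions, and that the space $WAP(S)$ of weakly almost periodic functions has an invariant mean. Then every orbit has a unique decomposition
$$T_sx=T_sa+w_s,\tag{1.2}$$
where $a$ is almost periodic and $0$ lies in the weak closure of $\{w_s\}$. Moreover, $s\mapsto|f(w_s)|$ has mean zero for each $f\in E^*$. The mean ergodic theorem follows by averaging (1.2).

In 1973, Dafermos and Slemrod [4] described the asymptotic behavior of *precompact* orbits of nonlinear contraction semigroups. Bruck [5] later gave conditions under which a weak $\omega$-limit set in a Hilbert space is invariant.

In 1975, Baillon [6] proved that the Cesàro means of a bounded nonexpansive orbit in a Hilbert space converge weakly. Bruck [7] and Reich [8] treated uniformly convex spaces with a Fréchet differentiable norm. Amenable semigroups were studied by Takahashi [9], Rodé [10] and Lau, Shioji and Takahashi [11], and reversible semigroups by Lau and Takahashi [12]. These results attach a fixed point to an orbit, but do not describe how a nonconvergent orbit oscillates around it.

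In 1988, Ruess and Summers [13] (see also [14]) obtained a decomposition of type (1.2) for bounded, asymptotically isometric orbits of one-parameter semigroups in uniformly convex spaces. They showed that such orbits are weakly almost periodic in the sense of Eberlein. This property forces strong convergence of the Cesàro means, which can fail even for firmly nonexpansive mappings in a Hilbert space [15]. So their approach does not apply to general orbits.

In 2012, Kim [16] used left regular sequences of means in a viscosity scheme for approximating common fixed points of a nonexpansive semigroup. In discussing this hypothesis, he recalled that $WAP(S)$ has an invariant mean whenever $S$ is reversible. In the linear theory, that fact yields the whole of (1.2). This suggests a question: *does reversibility alone give the decomposition (1.2) for nonexpansive representations?*

In this paper, we answer the question affirmatively for representations with a bounded orbit in any uniformly convex Banach space. For reversible $S$, the remainder tends weakly to zero along the large sets of Definition 2.1 (Theorem 3.1). For amenable $S$, both classical descriptions of the remainder hold (Theorem 3.2). For a single mapping, the remainder is also negligible along the primes (Theorem 3.3).

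The main obstacle is that nonexpansive mappings are not weakly continuous, so weak limits of the $T_s$ need not compose correctly. We approximate a weak limit in norm by an average of points $T_{g_1}x,\ T_{g_1g_2}x,\dots,T_{g_1\cdots g_N}x$ chosen along an idempotent ultrafilter. The action is almost isometric on these points, and hence almost affine by an inequality of Bruck [17]. Uniqueness is proved by replacing the points of the average one at a time. This replacement does the work usually done by differentiability of the norm.

Several tools are borrowed. Minimal idempotents were used for unitary representations by Bergelson [18]. The surjectivity and covering arguments for minimal sets follow Mitchell [19] and Lau and Zhang [20], who assume norm compactness and weak continuity, respectively. Lemma 3.8 is an energy increment argument in the manner of Frieze and Kannan [21].

## 2 Preliminaries

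From now on, $E$ is uniformly convex and $\Im$ is a representation on $C$ with a bounded orbit. Then $\bigcup_sT_sD$ is bounded for every bounded $D\subset C$. The semigroup $S$ carries no topology.

For a set $G$, let $B(G)$ be the space of bounded real functions on $G$. A *mean* is a positive linear functional $m$ on $B(G)$ with $m(1)=1$. We write $m_g(\phi(g))$ for $m(\phi)$. Since $E$ is reflexive, each bounded $y:G\to E$ has an integral $m(y)\in\overline{\mathrm{co}}\,y(G)$, determined by $f(m(y))=m(f\circ y)$ for $f\in E^*$. It satisfies $\|m(y)\|\le m(\|y\|)$. The limit along an ultrafilter is a mean, and the corresponding integral is the weak limit.

By $m_1\otimes\cdots\otimes m_N$ we denote the iterated mean on $B(G^N)$ in which the last variable is integrated first. We write $m^{\otimes N}$ when all factors equal $m$.

A mean $\mu$ on $B(S)$ is *left invariant* if $\mu_s(\phi(us))=\mu(\phi)$ for all $u\in S$ and $\phi\in B(S)$. It is *invariant* if also $\mu_s(\phi(su))=\mu(\phi)$. We call $S$ *amenable* if $B(S)$ has an invariant mean. Such a mean satisfies
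$$\mu(1_{sS})=\mu(1_{Ss})=1,\quad\forall s\in S,\tag{2.1}$$
so $S$ is then reversible.

For a nonexpansive mapping $T$, put
$$\Delta_T(y_1,\dots,y_N)=\sum_{i<j}\bigl(\|y_i-y_j\|-\|Ty_i-Ty_j\|\bigr).$$
Every term of this sum is nonnegative.

**Lemma 2.1** ([17], Theorem 2.1) *Let $D\subset E$ be bounded, closed and convex, and let $\varepsilon>0$. There is $\Lambda>0$ such that*
$$\Bigl\|T\Bigl(\sum_{i=1}^N\lambda_iy_i\Bigr)-\sum_{i=1}^N\lambda_iTy_i\Bigr\|\le\varepsilon+\Lambda\,\Delta_T(y_1,\dots,y_N)$$
*for every nonexpansive $T:D\to E$ and every convex combination of points $y_1,\dots,y_N\in D$.*

Bruck's theorem gives $\delta=\delta(\varepsilon,D)>0$ such that the left side is at most $\varepsilon$ when all terms of $\Delta_T$ are at most $\delta$. The left side never exceeds $\operatorname{diam}D$, so the stated form follows.

**Lemma 2.2** *There are $\rho\in(1,2]$, $\kappa>0$ and a mapping $J:E\to E^*$, bounded on bounded sets, with the following properties. Put $\varepsilon_N=(\kappa N)^{1/\rho}/N$, so that $\varepsilon_N\to0$.*

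(i) *If $e_1,\dots,e_N\in E$ have norm at most $M$, then*
$$\Bigl\|\frac1N\sum_{i=1}^Ne_i\Bigr\|\le M\varepsilon_N+\frac1N\Bigl(\sum_{i=1}^N\bigl|J(e_1+\dots+e_{i-1})(e_i)\bigr|\Bigr)^{1/\rho}.$$

(ii) *Let $m_1,\dots,m_N$ be means on $B(G)$, and let $e_i:G^i\to E$ be bounded in norm by $M$. Suppose that the $m_i$-integral of $e_i$ in its last variable is identically zero. Then*
$$(m_1\otimes\dots\otimes m_N)\Bigl(\Bigl\|\frac1N\sum_{i=1}^Ne_i\Bigr\|\Bigr)\le M\varepsilon_N.$$

*Proof* By Pisier's renorming theorem [22], there are an equivalent norm $|\cdot|\ge\|\cdot\|$ and constants $\rho\in(1,2]$, $\kappa>0$ such that
$$|y+e|^\rho+|y-e|^\rho\le2|y|^\rho+\kappa\|e\|^\rho,\quad\forall y,e\in E.$$
Let $J(y)$ be a subgradient of $|\cdot|^\rho$ at $y$. Then $|y+e|^\rho\le|y|^\rho+J(y)(e)+\kappa\|e\|^\rho$, and therefore
$$\Bigl\|\sum_{i=1}^Ne_i\Bigr\|^\rho\le\kappa NM^\rho+\sum_{i=1}^NJ(e_1+\dots+e_{i-1})(e_i).$$
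This gives (i). In (ii) the last sum has iterated mean zero, and Jensen's inequality applies. □

Let $\beta S$ be the compact space of ultrafilters on $S$. For $B\subset S$, the closure $\overline B=\{q:B\in q\}$ is open and closed. The product on $\beta S$ is defined by
$$\lim_{s\to pq}\phi(s)=\lim_{u\to p}\lim_{v\to q}\phi(uv),\quad\phi\in B(S).\tag{2.2}$$
Thus, if consecutive variables of an iterated limit occur only through their product, they can be merged into one variable. The mappings $p\mapsto pq$ for $q\in\beta S$, and $q\mapsto sq$ for $s\in S$, are continuous. In particular, a nonempty closed set invariant under left multiplication by $S$ is a left ideal.

**Lemma 2.3** ([23], Chapters 1, 2 and 4) *The semigroup $\beta S$ has a smallest two-sided ideal $K$. It is the union of the minimal left ideals, and also of the minimal right ideals. Every left ideal contains a minimal one. If $L$ is a minimal left ideal and $R$ is a minimal right ideal, then:*

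(i) *$L=(\beta S)q=\overline{Sq}$ for every $q\in L$;*

(ii) *$L\cap R$ is a group, and so contains an idempotent;*

(iii) *an idempotent $p\in L$ satisfies $qp=q$ for all $q\in L$, and an idempotent $p\in R$ satisfies $pq=q$ for all $q\in R$.*

If $S$ is right reversible, the *tails* $Ss$, $s\in S$, form a filter base. We then put
$$S_\infty=\bigcap_{s\in S}\overline{Ss},\qquad K_\infty=K\cap S_\infty.$$
The set $S_\infty$ is a closed left ideal. Hence $K_\infty$ is the nonempty union of the minimal left ideals contained in $S_\infty$.

**Definition 2.1** A set $B\subset S$ is *large* if, for every finite $F\subset S$, there are a finite $F'\subset S$ and $s_0\in S$ with the following property: for each $s\in Ss_0$, some $u\in F'$ satisfies $Fus\subset B$.

In $(\mathbb N,+)$, this says that $B$ contains intervals of every length, and that those of any given length occur with bounded gaps.

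**Lemma 2.4** *Let $S$ be reversible. Then:*

(i) *$sL=L$ for every $s\in S$ and every minimal left ideal $L$;*

(ii) *$K_\infty t\subset K_\infty$ for every $t\in S$;*

(iii) *a set $B\subset S$ is large if and only if it belongs to every $q\in K_\infty$. In particular, the large sets form a filter.*

*Proof* (i) By left reversibility, the compact sets $sL$ are directed downward. Hence $L_0=\bigcap_ssL\neq\emptyset$. Given $u,s\in S$, choose $b,c\in S$ with $ub=sc$. Then $uL_0\subset ubL=scL\subset sL$. Thus $L_0$ is a left ideal, and $L_0=L$.

(ii) Let $q\in S_\infty$ and $s\in S$, and choose $b,c$ with $bt=cs$. Since $Sb\in q$ and $Sbt\subset Ss$, we have $Ss\in qt$. So $S_\infty t\subset S_\infty$. Also $Kt\subset K$.

(iii) For finite $F\subset S$, put $B_F=\{s:Fs\subset B\}$. Suppose that $K_\infty\subset\overline B$. Since $K_\infty$ is a left ideal, $K_\infty\subset\overline{B_F}$. For $q\in S_\infty$, the left ideal $\overline{Sq}$ meets $K_\infty$, so $B_F\in uq$ for some $u\in S$. By compactness, finitely many of the open sets $\{q:B_F\in uq\}$ cover $S_\infty$. They then cover some $\overline{Ss_0}$, and so $B$ is large.

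Conversely, let $B$ be large and let $L\subset S_\infty$ be a minimal left ideal. Given $F$ and $q\in L$, we have $B_F\in uq$ for some $u\in F'$. Thus the compact sets $L\cap\overline{B_F}$ are nonempty and directed downward. A common point $q'$ satisfies $Sq'\subset\overline B$. Hence $L\subset\overline B$. □

**Lemma 2.5** (i) ([24], Section 1.6) *A self-mapping of a compact metric space that decreases no distance is a surjective isometry.*

(ii) *If $Z\subset C$ is compact, $T$ is nonexpansive and $Z\subset TZ$, then $T$ maps $Z$ isometrically onto $Z$.*

Part (ii) follows by applying (i) to a mapping $\sigma:Z\to Z$ with $T\sigma z=z$ for all $z\in Z$.

The last lemma of this section is needed only for Theorem 3.3. Write $[N]=\{1,\dots,N\}$ and let $\varphi$ be Euler's function. For $h\in[N]^k$ with distinct entries, put
$$\omega(h)=\prod_{i<j}\Bigl(\frac{|h_i-h_j|}{\varphi(|h_i-h_j|)}\Bigr)^k,$$
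and put $\omega(h)=0$ for all other $h$.

**Lemma 2.6** *For each $k\ge2$ there is a constant $C_k$ with the following property. If $N\ge4$, $\sqrt N\le\ell\le N$ and $h\in[N]^k$ has distinct entries, then*
$$\#\{t\in[\ell]:h_1+t,\dots,h_k+t\text{ are prime}\}\le C_k\,\omega(h)\frac{\ell}{(\log N)^k}.$$
*Moreover, $\sum_{h\in[N]^k}\omega(h)^2\le C_kN^k$.*

*Proof* If the $h_i$ cover all residue classes modulo some prime, the count is at most $k$. Otherwise, the first estimate is the upper bound sieve for prime tuples ([25], Theorem 5.7), since the singular series is at most $\omega(h)$. The second estimate follows from Hölder's inequality and the classical bound $\sum_{n\le N}(n/\varphi(n))^j=O_j(N)$. □

## 3 Main results: splitting theorems

In this section, we first state the three theorems, and then prove them through a series of lemmas. For $q\in\beta S$ and $x\in C$, define
$$T_qx=\text{weak-}\lim_{s\to q}T_sx.$$
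Each $T_q:C\to C$ is nonexpansive, $q\mapsto T_qx$ is weakly continuous, and $T_qT_s=T_{qs}$ for $s\in S$.

**Theorem 3.1** *Let $S$ be a reversible semigroup, and let $C$ be a nonempty closed convex subset of a uniformly convex Banach space $E$. Let $\Im=\{T_s:s\in S\}$ be a representation of $S$ as nonexpansive mappings on $C$ with a bounded orbit. Then:*

(i) *$A(\Im)$ is nonempty, closed and convex, and each $T_s$ is an affine isometry of $A(\Im)$ onto itself.*

(ii) *For each $x\in C$ there is exactly one point $Qx\in A(\Im)$ such that*
$$\{s\in S:T_sx-T_sQx\in V\}$$
*is large for every weak neighborhood $V$ of $0$.*

(iii) *$Q$ is a nonexpansive retraction of $C$ onto $A(\Im)$, and $QT_s=T_sQ$ for all $s\in S$.*

(iv) *$Q=T_p$ for every idempotent $p\in K_\infty$. In particular, $Qx$ lies in the weak closure of $\{T_tx:t\in Ss\}$ for every $s\in S$.*

**Theorem 3.2** *In Theorem 3.1, assume in addition that $S$ is amenable, and let $x\in C$. Then:*

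(i) *$\mu_s\bigl(|f(T_sx-T_sQx)|\bigr)=0$ for every invariant mean $\mu$ on $B(S)$ and every $f\in E^*$.*

(ii) *$Qx$ is the only point $a\in A(\Im)$ such that $0$ lies in the weak closure of $\{T_tx-T_ta:t\in Ss\}$ for every $s\in S$.*

**Theorem 3.3** *Let $T$ be a nonexpansive self-mapping of a closed convex subset $C$ of a uniformly convex Banach space $E$, with $F(T)\neq\emptyset$. Let $Q$ be the retraction associated with $\{T^n:n\ge1\}$, and let $p_1<p_2<\cdots$ be the primes. Then, for all $x\in C$ and $f\in E^*$,*
$$\lim_{N\to\infty}\sup_{m\ge0}\frac1N\sum_{n=m+1}^{m+N}|f(T^nx-T^nQx)|=0\tag{3.1}$$
*and*
$$\lim_{N\to\infty}\frac1N\sum_{n=1}^N|f(T^{p_n}x-T^{p_n}Qx)|=0.\tag{3.2}$$

In what follows, $x\in C$ is fixed, $x_s=T_sx$, and $M$ is the diameter of $\{x_s:s\in S\}$. We abbreviate $A(\Im)$ to $A$. The first three lemmas hold for an arbitrary semigroup.

**Lemma 3.1** *The set $A$ is closed and convex, and each $T_s$ is an affine isometry of $A$ onto itself. If $a\in A$ and $q,r\in\beta S$, then $T_sa\to T_qa\in A$ in norm as $s\to q$, and $T_rT_qa=T_{rq}a$. Moreover, $T_pa=a$ for every idempotent $p\in\beta S$.*

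*Proof* The union of two compact sets satisfying (1.1) is again such a set. By Lemma 2.5(ii), each $T_s$ is therefore an isometry of $A$ onto itself. By Lemma 2.1, it preserves convex combinations of points of $A$. Hence, if a compact set $Z$ satisfies (1.1), so does the compact set $\overline{\mathrm{co}}\,Z$. Thus $A$ is convex and $T_s$ is affine on it.

Let $a\in\overline A$. Its orbit is uniformly approximated by totally bounded orbits, so the closure $Z$ of $\{a\}\cup\{T_sa:s\in S\}$ is compact. Since $Z\subset\overline A$, each $T_s$ maps $Z$ isometrically into itself. Lemma 2.5(i) gives (1.1), so $a\in A$.

For $a\in A$, compactness shows that $T_qa$ is a norm limit and belongs to $A$. Thus $T_q$ is isometric on $A$. Continuity of each $T_u$ and (2.2) give $T_rT_qa=T_{rq}a$. Finally, if $pp=p$, then $\|T_pa-a\|=\|T_pT_pa-T_pa\|=0$. □

**Lemma 3.2** *Let $L$ be a minimal left ideal, let $p\in L$ be an idempotent, and let $q\in L$. Suppose that the restriction of $r\mapsto T_rx$ to $L$ is norm continuous at $q$. Then*
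$$\lim_{g_1\to q}\lim_{g_2\to p}\cdots\lim_{g_N\to p}\Bigl\|\frac1N\sum_{i=1}^Nx_{g_1\cdots g_i}-T_qx\Bigr\|\le M\varepsilon_N.$$

*Proof* Put $s_i=g_1\cdots g_i$, and define
$$e_1=x_{s_1}-T_qx,\qquad e_i=x_{s_i}-T_{s_{i-1}p}x\quad(i\ge2).$$
Each $e_i$ has norm at most $M$ and has weak limit zero in its last variable. By Lemma 2.2(ii), the iterated limit of $\|N^{-1}\sum_ie_i\|$ is at most $M\varepsilon_N$.

Since $qp=q$, the iterated limit of $\|T_{s_{i-1}p}x-T_qx\|$ equals $\lim_{s\to q}\|T_{sp}x-T_qx\|$. Here $sp\in L$ and $sp\to qp=q$. The limit is therefore zero by the continuity assumption, and the assertion follows. □

**Lemma 3.3** *Under the assumptions of Lemma 3.2, $T_uT_qx=T_{uq}x$ for all $u\in S$.*

*Proof* Define
$$h(s)=\lim_{g\to p}\|x_s-x_{sg}\|,\qquad\bar h(r)=\lim_{s\to r}h(s).$$
Nonexpansiveness gives $h(us)\le h(s)$. Hence $\bar h(r'r)\le\bar h(r)$ for all $r,r'\in\beta S$. By Lemma 2.3(i), $\bar h$ is constant on $L$.

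Let $\operatorname{Lim}$ denote the iterated limit in Lemma 3.2, and keep the notation $s_i$. For $i<j$, merging variables gives
$$\operatorname{Lim}\|x_{us_i}-x_{us_j}\|=\bar h(uq)=\bar h(q)=\operatorname{Lim}\|x_{s_i}-x_{s_j}\|.$$
Thus $\operatorname{Lim}\Delta_{T_u}(x_{s_1},\dots,x_{s_N})=0$. Lemmas 2.1 and 3.2 now yield
$$\operatorname{Lim}\Bigl\|\frac1N\sum_{i=1}^Nx_{us_i}-T_uT_qx\Bigr\|\le M\varepsilon_N.$$
The iterated weak limit of each $x_{us_i}$ is $T_{uq}x$. Therefore $\|T_{uq}x-T_uT_qx\|\le M\varepsilon_N$ for every $N$. □

**Lemma 3.4** *Let $S$ be reversible and let $L$ be a minimal left ideal. Then $q\mapsto T_qx$ is norm continuous on $L$ and maps $L$ into $A$. Moreover,*
$$T_rT_qx=T_{rq}x,\quad\forall r\in\beta S,\ q\in L.\tag{3.3}$$

*Proof* Write $z(q)=T_qx$ for $q\in L$. The bounded function $\|z(\cdot)\|$ is lower semicontinuous on the compact space $L$. By Baire's theorem it is continuous at some $q_0\in L$. Since $z$ is weakly continuous and $E$ is uniformly convex, $z$ is norm continuous at $q_0$. Put $z_0=z(q_0)$. By Lemma 3.3,
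$$z(uq_0)=T_uz_0,\quad\forall u\in S.\tag{3.4}$$

Given $\varepsilon>0$, take a relatively open neighborhood $W$ of $q_0$ in $L$ on which $\|z(q)-z_0\|\le\varepsilon$. If $q=sq_0\in W$ with $s\in S$, then (3.4) gives $z(uq)=T_uz(q)$, and so
$$\|z(uq)-T_uz_0\|\le\varepsilon,\quad\forall u\in S.\tag{3.5}$$
Such points $q$ are dense in $W$, and $q\mapsto z(uq)$ is weakly continuous. Hence (3.5) holds for all $q\in W$.

By Lemma 2.3(i), the open sets $\{q\in L:tq\in W\}$, $t\in S$, cover $L$. Choose a finite subcover, indexed by $t_1,\dots,t_n$. Right reversibility gives $s,u_1,\dots,u_n\in S$ with $s=u_it_i$ for all $i$. By Lemma 2.4(i),
$$L=sL\subset u_1W\cup\dots\cup u_nW.$$
Thus (3.5) shows that $z(L)$ is covered by $n$ closed balls of radius $\varepsilon$.

The weakly compact set $z(L)$ is therefore norm compact, and its weak and norm topologies agree. So $z$ is norm continuous. The identity $T_uz(q)=z(uq)$ extends from $Sq_0$ to $L$, and $T_uz(L)=z(uL)=z(L)$. Hence $z(L)\subset A$. Letting $u\to r$ gives (3.3). □

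**Lemma 3.5** *Let $S$ be right reversible. Let $m$ be a mean on $B(G)$, let $y_0,\dots,y_N:G\to C$ be bounded, and let $c\ge0$. Then*
$$\Phi(s)=m\Bigl[\Bigl(\Bigl\|\frac1N\sum_{i=1}^NT_sy_i-T_sy_0\Bigr\|-c\Bigr)^+\Bigr]$$
*converges along the filter base of tails. In particular, it has the same limit along all $q\in S_\infty$.*

*Proof* Put $h(s)=m\bigl(\sum_{1\le i<j\le N}\|T_sy_i-T_sy_j\|\bigr)$, so that $h(us)\le h(s)$. Given $\varepsilon>0$, Lemma 2.1 and nonexpansiveness of $T_u$ provide $\Lambda>0$ such that
$$\Phi(us)\le\Phi(s)+\varepsilon+\Lambda\bigl(h(s)-h(us)\bigr),\quad\forall u,s\in S.$$
Choose $s_0$ with $h(s_0)<\inf h+\varepsilon/\Lambda$. For every $s\in Ss_0$, we then have $\sup_{Ss}\Phi\le\Phi(s)+2\varepsilon$. Hence $\limsup\Phi\le\liminf\Phi+2\varepsilon$ along the tails. □

**Lemma 3.6** *Let $S$ be reversible. Then $T_px=T_{p'}x$ for all idempotents $p,p'\in K_\infty$.*

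*Proof* If $p$ and $p'$ lie in the same minimal left ideal, Lemmas 3.1 and 3.4 give
$$T_{p'}x=T_{p'p}x=T_{p'}T_px=T_px.$$
So $p'$ may be replaced by any idempotent of its minimal left ideal. By Lemma 2.3(ii), we may assume that $p$ and $p'$ lie in the same minimal right ideal. Then
$$p'p=p.\tag{3.6}$$

Put $a=T_px$ and $a'=T_{p'}x$. Both points belong to $A$. Fix $N$, and for $0\le k\le N$ define
$$D_k=\lim_{g_1\to p}\cdots\lim_{g_k\to p}\Bigl\|\frac1N\Bigl(\sum_{i=1}^kx_{g_1\cdots g_i}+(N-k)a'\Bigr)-a\Bigr\|.$$
We have $D_0=\|a'-a\|$, and $D_N\le M\varepsilon_N$ by Lemmas 3.2 and 3.4. It therefore suffices to prove that
$$D_{k-1}\le D_k,\quad1\le k\le N.\tag{3.7}$$

Fix such a $k$ and put
$$\Psi(s)=\lim_{g_2\to p}\cdots\lim_{g_k\to p}\Bigl\|\frac1N\Bigl(x_s+\sum_{i=2}^kx_{sg_2\cdots g_i}+(N-k)a'\Bigr)-a\Bigr\|.$$
When $k=1$, the limits and the sum are absent. Let $\Phi$ be the function of Lemma 3.5 for $c=0$, $m=p^{\otimes(k-1)}$ and
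$$y_0=a,\qquad y_1=x,\qquad y_i=x_{g_2\cdots g_i}\ \ (2\le i\le k),\qquad y_i=a'\ \ (k<i\le N).$$
Then $|\Phi(s)-\Psi(s)|\le\|T_sa-a\|+\|T_sa'-a'\|$. By Lemma 3.1, the right side tends to zero along every idempotent. Hence Lemma 3.5 gives
$$\lim_{s\to p'}\Psi(s)=\lim_{s\to p}\Psi(s)=D_k.\tag{3.8}$$

Now fix $n\geq1$, and write
$$\operatorname{Lim}=\lim_{u_1\to p'}\cdots\lim_{u_n\to p'}\ \lim_{g_2\to p}\cdots\lim_{g_k\to p},$$
$$t_j=u_1\cdots u_j,\qquad Y=\sum_{i=2}^kx_{t_ng_2\cdots g_i}+(N-k)a'.$$
For fixed $j\le n$, merge $u_1,\dots,u_j$ into one variable, which tends to $p'$. If $k\geq2$, also merge $u_{j+1},\dots,u_n,g_2$ into one variable, which tends to $p$ by (3.6). From (3.8) we obtain
$$\operatorname{Lim}\Bigl\|\frac1N(x_{t_j}+Y)-a\Bigr\|=D_k,\quad1\le j\le n.\tag{3.9}$$
Merging all of $u_1,\dots,u_n,g_2$ in the same way gives
$$\operatorname{Lim}\Bigl\|\frac1N(a'+Y)-a\Bigr\|=D_{k-1}.$$
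Finally, Lemma 3.2 for the idempotent $p'$ shows that
$$\operatorname{Lim}\Bigl\|\frac1n\sum_{j=1}^nx_{t_j}-a'\Bigr\|\le M\varepsilon_n.$$
The vector $Y$ in (3.9) does not depend on $j$. Averaging over $j$ and using the triangle inequality, we get $D_{k-1}\le D_k+M\varepsilon_n/N$. Letting $n\to\infty$ proves (3.7). □

We can now prove the first theorem.

*Proof of Theorem 3.1* Part (i) follows from Lemmas 3.1 and 3.4. Define $Q=T_p$, where $p\in K_\infty$ is an idempotent. By Lemma 3.6, $Q$ does not depend on $p$. By Lemmas 3.1 and 3.4, it is a nonexpansive retraction onto $A$.

Let $q\in K_\infty$, and take an idempotent $p$ in the minimal left ideal containing $q$. By (3.3),
$$T_qx=T_{qp}x=T_qQx.\tag{3.10}$$
By Lemma 2.4(iii), this is the property required in (ii). If $a\in A$ has the same property, then $Qx=T_px=T_pa=a$. This proves (ii) and (iv).

For $s\in S$, we have $ps\in K_\infty$ by Lemma 2.4(ii). Hence (3.10) gives
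$$QT_sx=T_{ps}x=T_{ps}Qx=T_pT_sQx=T_sQx,$$
which completes the proof of (iii). □

A mean $\mu$ on $B(S)$ is a Radon probability measure on $\beta S$. Its support consists of those $q$ for which $\mu(1_B)>0$ whenever $B\in q$.

**Lemma 3.7** *Let $\mu$ be a left invariant mean on $B(S)$, and let $q$ belong to its support. Then $T_qx\in A$, and $T_rT_qx=T_{rq}x$ for all $r\in\beta S$.*

*Proof* For $g\in B(S)$, put $b(g)=\mu_s(g(s)x_s)$. Suppose that $g\ge0$ and $\mu(g)=1$, and let $\nu$ be the mean $\phi\mapsto\mu(g\phi)$. Fix $u\in S$.

By left invariance in each variable, the nonnegative function $\Delta_{T_u}(x_{s_1},\dots,x_{s_N})$ has $\mu^{\otimes N}$-mean zero. Since $\nu^{\otimes N}\le\|g\|_\infty^N\mu^{\otimes N}$, it also has $\nu^{\otimes N}$-mean zero. Lemma 2.1, together with Lemma 2.2(ii) for $e_i=x_{s_i}-b(g)$, gives
$$\nu^{\otimes N}\Bigl(\Bigl\|\frac1N\sum_{i=1}^Nx_{us_i}-T_ub(g)\Bigr\|\Bigr)\le M\varepsilon_N.$$
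Moving the mean inside the norm and letting $N\to\infty$, we obtain
$$T_ub(g)=\mu_s\bigl(g(s)x_{us}\bigr).\tag{3.11}$$

For $n\ge1$, let $Z_n$ be the norm closure of $\{b(g):0\le g\le n,\ \mu(g)=1\}$. The mapping $b$ extends to a bounded operator from $L^1(\beta S,\mu)$ into $E$, which is weakly compact by reflexivity. By the Dunford–Pettis theorem ([26], Chapter III), such an operator maps weakly compact sets to norm compact sets. Order intervals in $L^1$ are weakly compact, so $Z_n$ is compact.

Apply (3.11) to $g_u(s)=g(us)$. Left invariance gives $T_ub(g_u)=b(g)$, and so $Z_n\subset T_uZ_n$. By Lemma 2.5(ii), $Z_n\subset A$.

For $B\in q$, put $g_B=1_B/\mu(1_B)$. Then $b(g_B)\in A$. As $B$ decreases through $q$, we have $b(g_B)\rightharpoonup T_qx$, and (3.11) gives $T_ub(g_B)\rightharpoonup T_{uq}x$. By Lemma 3.1, the graph of $T_u|_A$ is closed and convex, hence weakly closed. Thus $T_qx\in A$ and $T_uT_qx=T_{uq}x$. It remains to let $u\to r$. □

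*Proof of Theorem 3.2* Let $\mu$ be an invariant mean, and let $p\in K_\infty$ be an idempotent. Put $a=Qx$ and $w_s=x_s-T_sa$.

(i) Let $q$ belong to the support of $\mu$. By (2.1), $q\in S_\infty$, and hence $pq\in K_\infty$. Lemmas 3.1 and 3.7 and (3.10) give
$$T_qx=T_pT_qx=T_{pq}x=T_{pq}a=T_qa.$$
So the continuous extension of $s\mapsto|f(w_s)|$ to $\beta S$ vanishes on the support of $\mu$.

(ii) The point $a$ has the stated property by (3.10). Suppose that $a'\in A$ has it too. Then $T_qx=T_qa'$ for some $q\in S_\infty$. For $r\in\beta S$, put $v_r=T_ra'-T_ra$. The set $\{v_r:r\in\beta S\}$ is norm compact, and
$$w_s\rightharpoonup v_q\quad\text{as }s\to q.\tag{3.12}$$

Fix $N$ and let $c=\|x-a\|\varepsilon_N$. For $0\le k\le N$, define a nonnegative convex Lipschitz function on $E$ by
$$\Psi_k(y)=\mu^{\otimes k}\Bigl[\Bigl(\frac1N\Bigl\|y+\sum_{i=1}^kw_{s_i}\Bigr\|-c\Bigr)^+\Bigr].$$
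We show by downward induction on $k$ that
$$\Psi_k\bigl((N-k)v_r\bigr)=0,\quad\forall r\in\beta S.\tag{3.13}$$
For $k=N$, this follows from Lemma 2.2(i) and part (i), because $\|w_s\|\le\|x-a\|$.

Assume (3.13) for some $k\ge1$, and put
$$\Phi_1(s)=\Psi_{k-1}\bigl(w_s+(N-k)v_s\bigr),\qquad\Phi_2(s)=\Psi_{k-1}\bigl((N-k+1)v_s\bigr).$$
Both functions converge along the tails. To see this, call the integration variables $s_2,\dots,s_k$ and use left invariance to replace each $s_i$ by $ss_i$. Since $T_s$ is affine on $A$, the function $\Phi_1$ takes the form in Lemma 3.5 with
$$y_0=\frac1N\Bigl((N-k+1)a+\sum_{i=2}^kT_{s_i}a\Bigr),\qquad y_1=x,$$
$$y_i=x_{s_i}\ \ (2\le i\le k),\qquad y_i=a'\ \ (k<i\le N).$$
The function $\Phi_2$ has the same form with $y_1=a'$.

By (3.13), $\mu_s\bigl(\Psi_{k-1}(w_s+(N-k)v_r)\bigr)=0$ for each fixed $r$. If $v_{r_1},\dots,v_{r_n}$ is an $\varepsilon$-net of $\{v_r:r\in\beta S\}$, then
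$$0\le\Phi_1(s)\le\varepsilon+\sum_{j=1}^n\Psi_{k-1}\bigl(w_s+(N-k)v_{r_j}\bigr).$$
Hence $\mu(\Phi_1)=0$. By (2.1), the limit of $\Phi_1$ along the tails is zero.

Let $s\to q$. By (3.12) and weak lower semicontinuity, $\Psi_{k-1}((N-k+1)v_q)=0$. This number is the limit of $\Phi_2$ along $q$, so $\Phi_2$ also tends to zero along the tails. This proves (3.13) for $k-1$ and all $r\in S_\infty$. For arbitrary $r\in\beta S$, we have $v_r=v_{rp}$ and $rp\in S_\infty$, so the induction is complete.

Taking $k=0$ and $r=p$ in (3.13) gives $\|a'-a\|\le\|x-a\|\varepsilon_N$. Since $N$ is arbitrary, $a'=a$. □

For the primes, we need one more consequence of uniform convexity. Here $\mathbb E$ denotes the average over $[N]$.

**Lemma 3.8** *Let $D\subset E$ be bounded and convex, and let $\eta>0$. There is an integer $n_0$ with the following property. For every $N$ and every $X:[N]\to D$, each partition $\mathcal P_0$ of $[N]$ has a refinement $\mathcal P$ with at most $2^{n_0}|\mathcal P_0|$ cells such that $Y=\mathbb E(X\mid\mathcal P)$ satisfies*
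$$\mathbb E|f(X-Y)|\le\eta\|f\|,\quad\forall f\in E^*.$$

*Proof* Choose $R>0$ with $\|y\|\le R$ on $D$. Since $\|\cdot\|^2$ is uniformly convex on bounded sets [27], there is $c>0$ such that
$$\Bigl\|\frac{y+y'}2\Bigr\|^2\le\frac{\|y\|^2+\|y'\|^2}2-c$$
whenever $y,y'\in D$ and $\|y-y'\|\ge\eta/2$.

Suppose that a partition fails the required inequality for some $f$ of norm one. Split each cell in two according to the sign of $f(X-Y)$, and let $Y'$ be the new conditional expectation. Then
$$\mathbb E\|Y'-Y\|\ge\mathbb E|f(Y'-Y)|=\mathbb E|f(X-Y)|>\eta.$$
So $\|Y'-Y\|\ge\eta/2$ on a proportion at least $\eta/(4R)$ of $[N]$. By Jensen's inequality, $\mathbb E\|Y\|^2\le\mathbb E\|(Y+Y')/2\|^2$. It follows that
$$\mathbb E\|Y'\|^2\ge\mathbb E\|Y\|^2+\frac{c\eta}{2R}.$$
Starting from $\mathcal P_0$, this can happen at most $2R^3/(c\eta)$ times. □

*Proof of Theorem 3.3* Put $x_n=T^nx$, $a_n=T^nQx$ and $w_n=x_n-a_n$. Every weak* cluster point of averages over intervals whose lengths tend to infinity is an invariant mean. So (3.1) follows from Theorem 3.2(i).

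Suppose that (3.2) fails. Rescale $f$, change its sign if necessary, and decompose the primes dyadically. We obtain $f$ with $\|f\|=1$, numbers $\delta,c>0$, and infinitely many $N$ for which
$$P_N=\{n\in(N/2,N]:n\text{ is prime and }f(w_n)>10\delta\}$$
has at least $cN/\log N$ elements. Only such $N$ are considered below. Fix $k\ge2$ with $M\varepsilon_k<\delta$. For $h\in\mathbb N^k$ and an integer $t$, write
$$h+t=(h_1+t,\dots,h_k+t),\qquad b(h)=\frac1k\sum_{i=1}^kx_{h_i}.$$

(I) *Shifted tuples of primes are spread out.* Let $0<\alpha<1/2$ and $\ell=\lfloor\alpha N\rfloor$. Choose $\mathbf n=(n_1,\dots,n_k)$ uniformly among the $k$-tuples of distinct elements of $P_N$. Independently, choose $t$ uniformly in $[\ell]$. Then $\mathbf n-t\in[N]^k$.

For large $N$, there are at least $\frac12(cN/\log N)^k$ choices of $\mathbf n$. Lemma 2.6 therefore gives
$$\Pr(\mathbf n-t=h)\le2C_kc^{-k}\omega(h)N^{-k}.$$
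By the Cauchy–Schwarz inequality and the second part of that lemma,
$$\Pr(\mathbf n-t\in\mathcal E)\le C'\bigl(|\mathcal E|/N^k\bigr)^{1/2},\quad\forall\mathcal E\subset[N]^k.\tag{3.14}$$
The constant $C'$ depends only on $k$ and $c$, and not on $\alpha$. Choose $\theta>0$ with $C'\sqrt{2\theta}\le1/2$.

(II) *Most averages move like orbits.* For $0\le u\le\ell$, we have
$$\Delta_{T^u}(x_{h_1},\dots,x_{h_k})\le\Delta_{T^\ell}(x_{h_1},\dots,x_{h_k}).$$
Comparing the squares $[N]^2$ and $([N]+\ell)^2$, we see that the average of the right side over $h\in[N]^k$ is at most $k^2M\alpha$. By Lemma 2.1 and Markov's inequality, we can fix $\alpha$, independently of $N$, so that
$$\|T^ub(h)-b(h+u)\|\le\delta,\quad0\le u\le\ell,\tag{3.15}$$
holds for all but a proportion $\theta$ of the $h\in[N]^k$.

(III) *Most averages lie near a set of bounded cardinality.* The sequence $\{a_n\}$ is totally bounded. So $[N]$ has a partition $\mathcal P_0$, with a number of cells bounded independently of $N$, such that $\|a_n-a_{n'}\|\le\delta$ whenever $n,n'$ lie in one cell.

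Apply Lemma 3.8 to $X(n)=x_n$ and $\mathcal P_0$, obtaining $\mathcal P$ and $Y$. Put $e_i=x_{h_i}-Y(h_i)$, so that $\|e_i\|\le M$. The average over $h\in[N]^k$ of $\sum_i|J(e_1+\dots+e_{i-1})(e_i)|$ is at most
$$k\eta\sup_{\|y\|\le kM}\|J(y)\|.$$
By Lemma 2.2(i) and Markov's inequality, we can fix $\eta$, independently of $N$, so that
$$\Bigl\|b(h)-\frac1k\sum_{i=1}^kY(h_i)\Bigr\|\le\delta\tag{3.16}$$
holds for all but a proportion $\theta$ of the $h\in[N]^k$. The partition $\mathcal P$ has at most $n_1$ cells, where $n_1$ does not depend on $N$.

(IV) *The contradiction.* Call $h$ *good* if it satisfies (3.15) and (3.16). The *pattern* of $h$ is the list of cells of $\mathcal P$ containing $h_1,\dots,h_k$. By (3.14), the tuple $\mathbf n-t$ is good with probability at least $1/2$.

Let $t'$ be a further independent uniform element of $[\ell]$. Given $\mathbf n$, the tuples $\mathbf n-t$ and $\mathbf n-t'$ are independent and identically distributed. There are at most $n_1^k$ patterns, so the Cauchy–Schwarz inequality gives
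$$\Pr(\mathbf n-t\text{ and }\mathbf n-t'\text{ are good and have the same pattern})\ge\frac1{4n_1^k}.\tag{3.17}$$

On this event, (3.16) gives $\|b(\mathbf n-t)-b(\mathbf n-t')\|\le2\delta$. Applying $T^t$ and using (3.15), we obtain
$$\|b(\mathbf n)-b(\mathbf n+t-t')\|\le4\delta.$$
Also $\|a_{n_i}-a_{n_i+t-t'}\|\le\|a_{n_i-t}-a_{n_i-t'}\|\le\delta$ for every $i$. Since $f(w_{n_i})>10\delta$ for every $i$, it follows that
$$\frac1k\sum_{i=1}^kf(w_{n_i+t-t'})>5\delta.$$
Thus some $n_i+t-t'$ belongs to $B=\{n:f(w_n)>5\delta\}$. Conditioning on $\mathbf n$ and $t'$ shows that this has probability at most $k|B\cap[2N]|/\ell$. By (3.1), this bound tends to zero as $N\to\infty$, which contradicts (3.17). Theorem 3.3 is proved. □

**Corollary 3.1** *Let $S$, $C$ and $\Im$ be as in Theorem 3.2, and let $x\in C$. Let $Z$ be the closed convex hull of the orbit of $Qx$, and let $\Gamma$ be the compact group obtained as the uniform closure of $\{T_s|_Z:s\in S\}$. Let $\{\mu_\alpha\}$ be a net of means on $B(S)$ whose weak\* cluster points are all invariant. If $\psi:C\to\mathbb R$ is weakly continuous on bounded sets, then*
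$$\lim_\alpha(\mu_\alpha)_s\bigl(\psi(T_sx)\bigr)=\int_\Gamma\psi(\gamma Qx)\,d\gamma,$$
*where $d\gamma$ is the Haar probability measure. In particular, $(\mu_\alpha)_s(T_sx)$ converges weakly to $\int_\Gamma\gamma Qx\,d\gamma\in F(\Im)$.*

*Proof* The set $\Gamma$ is a closed subsemigroup of the compact isometry group of $Z$, and hence is a group. Let $\mu$ be a cluster point of the net. Since $\psi$ is weakly uniformly continuous on bounded sets, Theorem 3.2(i) gives $\mu_s(\psi(T_sx))=\mu_s(\psi(T_sQx))$. The image of $\mu$ on $\Gamma$ is invariant under a dense set of left translations, so it is the Haar measure. For the last assertion, take $\psi\in E^*$ and use that $\Gamma$ acts affinely. □

**Corollary 3.2** *Let $T$ and $C$ be as in Theorem 3.3, and let $x\in C$.*

(i) *The averages $N^{-1}\sum_{n=1}^NT^{p_n}x$ along the primes converge weakly.*

(ii) *Let $\{c_n\}$ be a bounded real sequence such that $N^{-1}\sum_{n=1}^Nc_n\lambda^n$ converges for every complex $\lambda$ with $|\lambda|=1$. Then $N^{-1}\sum_{n=1}^Nc_nT^nx$ converges weakly.*

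(iii) *If a subsequence of $\{T^nx\}$ converges weakly to a point $y\in F(T)$, then $T^nx\rightharpoonup y$ along a set of integers of density one.*

*Proof* By Theorem 3.3, we may replace $x$ by $Qx$ in (i) and (ii). For $f\in E^*$, the sequence $f(T^nQx)$ is almost periodic in the sense of Bohr, so it is a uniform limit of trigonometric polynomials. By reflexivity, this proves (ii). It also proves (i), because $N^{-1}\sum_{n\le N}\lambda^{p_n}$ converges whenever $|\lambda|=1$. The latter fact follows from Vinogradov's theorem and the prime number theorem in progressions; see [28].

In (iii), Theorem 3.2(ii) gives $Qx=y$. The closed span of $\{T^nx-y\}$ is separable and reflexive. Take a dense sequence $\{f_j\}$ in the unit ball of its dual. By (3.1), the bounded nonnegative sequence $\sum_j2^{-j}|f_j(T^nx-y)|$ has Cesàro limit zero. It therefore tends to zero along a set of density one. □

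**Remark 3.1** *For a left reversible semigroup $S$, Theorem 3.1(ii) holds for all representations with a bounded orbit in Hilbert spaces if and only if $S$ is right reversible.*

Only necessity remains to be shown. Suppose that $Sb\cap Sc=\emptyset$. Adjoin an identity $e$ to $S$, and collapse $Sb$ and $Sc$ to points $i_b$ and $i_c$. Then $S$ acts by left multiplication on the resulting set $G$, and it fixes $i_b$ and $i_c$. On the positive cone $C$ of $\ell^2(G)$, define
$$(T_sy)(j)=\Bigl(\sum_{i:\,si=j}y(i)^2\Bigr)^{1/2}.$$
These mappings satisfy $T_{st}=T_sT_t$ and fix $0$. They are nonexpansive by the reverse triangle inequality on each fiber.

The unit vectors $\delta_{i_b}$ and $\delta_{i_c}$ are distinct common fixed points. We have $T_s\delta_e=\delta_{i_b}$ for $s\in Sb$, and $T_s\delta_e=\delta_{i_c}$ for $s\in Sc$. Both $Sb$ and $Sc$ are large in the sense of Definition 2.1, so uniqueness fails for $x=\delta_e$.

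**Remark 3.2** Left reversibility cannot simply be omitted. Two distinct constant mappings form a right reversible semigroup with $A(\Im)=\emptyset$.

In contrast with the linear theory, uniform convexity cannot be replaced by reflexivity. Give $\ell^2\oplus\mathbb R$ the norm $\max\{\|y\|,|t|\}$, let $U$ be the unilateral shift, and put $T(y,t)=(Uy,\|y\|)$. This mapping is nonexpansive, and its only almost periodic point is $0$. However, $T^n(y,t)\rightharpoonup(0,\|y\|)$.
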